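# Weighted search in the plane with three slabs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n$ positively weighted lines and an oracle that locates a hidden point relative to any line, three oracle calls and $O(n)$ further work suffice to locate the point relative to lines carrying at least a quarter of the weight. We give a short proof of this theorem of Agarwala and Fernández-Baca. It replaces their prune-and-search procedure by at most 64 rounds of bisection on the $x$-axis.

*Keywords:* Algorithms, computational geometry, multidimensional search, weighted medians.

## 1 Introduction

This note simplifies the weighted planar case of Megiddo's multidimensional search [10]. We first recall the problem.

Let $\lambda^*=(x^*,y^*)$ be an unknown point. To *resolve* an affine function $h:\mathbf R^2\to\mathbf R$ is to determine whether $h(\lambda^*)$ is negative, zero or positive. An oracle $\mathcal B$ resolves any one affine function per call. The weight $w(S)$ of a set $S$ is the sum of the weights of its elements. Arithmetic operations and comparisons have unit cost. We prove the following result of Agarwala and Fernández-Baca [2].

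**Theorem 1** *There is a deterministic algorithm that, given a set $\mathcal H$ of $n$ affine functions on $\mathbf R^2$ with positive weights, finds and resolves a subset $\mathcal H'\subseteq\mathcal H$ with $w(\mathcal H')\ge w(\mathcal H)/4$. It calls $\mathcal B$ at most three times and does $O(n)$ other work.*

Weighted search in arbitrary fixed dimension is treated in [1, 3], with more calls or a smaller fraction of the weight. The proof of Theorem 1 in [2] divides the lines by slope and computes the exact point where the weighted median curves of the two classes meet. Following Megiddo [11], it finds this point by repeatedly discarding lines, with a subroutine that locates the point relative to a line of any slope. Two oracle calls are made through the point, and a third deals with the lines of median slope.

We use the third call to avoid computing that point. Two calls place $\lambda^*$ in one of at most three vertical slabs, and within each slab a single call is enough. The slabs are found by a bisection that discards no lines and stops after a constant number of rounds. Parallel, concurrent and coincident lines need no separate treatment. The gain is in the proof; we do not claim a smaller constant in the $O(n)$ bound.

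Several ingredients are old. Pairing lines and taking the median of their crossings is due to Dyer [6] and Megiddo [9, 10]. A weighted pairing appears in [3]; ours is the northwest-corner rule for transportation problems. Controlling a slab by the number of crossings in it, and joining order statistics on its two walls, are ideas from the ham-sandwich algorithm of Lo, Matoušek and Steiger [7], which builds on [8]. Lemma 4 below is a weak weighted substitute for their subdivision lemma. The change of variables in Section 2 is from [2], and Lemma 3 corresponds to the vertical line query of [2, 11].

The only result we use without proof is linear-time selection. A *weighted median* of $n$ positively weighted numbers is one of them, $m$, such that the numbers $\le m$ and the numbers $\ge m$ each carry at least half of the weight. It can be found deterministically in $O(n)$ time ([4]; see [5, Problem 9-2]).

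## 2 The algorithm

Constant functions are resolved without the oracle, so we put them in $\mathcal H'$ and consider only the others. Write these as $h_i=\alpha_ix+\beta_iy+\kappa_i$, with weights $w_i$ scaled to sum to 1. Substitute $x+\tau y$ for $x$, where $\tau$ exceeds $|\beta_i/\alpha_i|$ whenever $\alpha_i\neq0$. Every coefficient of $y$ is then nonzero. We work in the new coordinates and translate oracle calls back. Each $h_i$ is now a known nonzero multiple of $y-f_i(x)$ with $f_i$ affine, so we need the sign of $y^*-f_i(x^*)$.

For an affine function $f$ of one variable with slope $\sigma$, we adopt the convention
$$f(+\infty)=\sigma,\qquad f(-\infty)=-\sigma .$$
For each $x\in[-\infty,+\infty]$ fix a weighted median $m(x)$ of the numbers $f_i(x)$, taking $m(-\infty)=-m(+\infty)$. The upper and lower halves at $x$ are
$$U_x=\{i: f_i(x)\ge m(x)\},\qquad D_x=\{i: f_i(x)\le m(x)\}.$$
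Each has weight at least $1/2$, and together they contain every index.

By an *interval* $(a,b)$ we mean a nonempty open interval with at least one finite endpoint. Call it *balanced* if
$$w(U_a\cap U_b)\ge 1/4\qquad\text{and}\qquad w(D_a\cap D_b)\ge 1/4 .$$
This can be tested in $O(n)$ time.

**Lemma 1** *If $x^*$ is known to lie in a given balanced interval $(a,b)$, or is known exactly, then one oracle call and $O(n)$ work resolve functions of total weight at least $1/4$.*

*Proof.* Suppose $x^*\in(a,b)$. For any affine $e$, the value $e(x^*)$ is a combination of $e(a)$ and $e(b)$ with positive coefficients. Indeed, it is a convex combination if $a$ and $b$ are finite, and otherwise it equals $e(a)+(x^*-a)\,e(+\infty)$ or $e(b)+(b-x^*)\,e(-\infty)$.

Let $g$ be the affine function with $g(a)=m(a)$ and $g(b)=m(b)$. Call the oracle on $y-g(x)$, and write
$$y^*-f_i(x^*)=\bigl(y^*-g(x^*)\bigr)+(g-f_i)(x^*).$$
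For $i\in U_a\cap U_b$ the second term is at most zero. So if the first term is negative, all these $i$ are resolved. For $i\in D_a\cap D_b$ the second term is zero if $g-f_i$ vanishes at both $a$ and $b$, and is positive otherwise. So if the first term is zero or positive, all these $i$ are resolved.

If $x^*$ is known, take $g$ to be the constant $m(x^*)$. The second term is then known, and the same call resolves $U_{x^*}$ or $D_{x^*}$. ∎

The next section proves the following.

**Lemma 2** *In $O(n)$ time, and without the oracle, we can find one or two points that cut $\mathbf R$ into balanced intervals.*

Theorem 1 follows at once. For each of these points $p$, call the oracle on $x-p$. The answers give either $x^*$ itself or a balanced interval containing it, and Lemma 1 finishes with one more call.

## 3 Finding the intervals

We shrink a middle interval $(a,b)$ until it is balanced, while keeping the half-lines on either side of it balanced. Section 3.1 shows that any point of $(a,b)$ can replace one of its endpoints. Section 3.2 chooses a point that guarantees progress, and Section 3.3 lists the steps.

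### 3.1 The half-line test

**Lemma 3** *For every real $c$, at least one of $(-\infty,c)$ and $(c,+\infty)$ is balanced.*

*Proof.* Every row and every column of the matrix
$$\begin{pmatrix} w(U_c\cap U_{+\infty}) & w(U_c\cap D_{+\infty})\\ w(D_c\cap U_{+\infty}) & w(D_c\cap D_{+\infty})\end{pmatrix}$$
has sum at least $1/2$. If $(c,+\infty)$ is not balanced, some diagonal entry is less than $1/4$, so both off-diagonal entries exceed $1/4$. Since $D_{+\infty}=U_{-\infty}$ and $U_{+\infty}=D_{-\infty}$, the interval $(-\infty,c)$ is then balanced. ∎

### 3.2 Splitting an unbalanced interval

If $f_i$ and $f_j$ have different slopes, let $x_{ij}$ be the real number at which they agree. For $X\subseteq\mathbf R$, let $\Phi(X)$ be the sum of $w_iw_j$ over the unordered pairs $\{i,j\}$ with $x_{ij}\in X$. Thus $\Phi$ is additive on disjoint sets and $\Phi(\mathbf R)\le1/2$. The algorithm never computes $\Phi$.

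**Lemma 4** *If $(a,b)$ is not balanced, we can find in $O(n)$ time a point $c\in(a,b)$ such that $\Phi((a,c])$ and $\Phi([c,b))$ both exceed $1/128$.*

*Proof.* If $w(U_a\cap U_b)<1/4$, let $I=U_a\setminus U_b$ and $J=U_b\setminus U_a$. Otherwise $w(D_a\cap D_b)<1/4$, and we let $I=D_b\setminus D_a$ and $J=D_a\setminus D_b$. Either way, $I$ and $J$ are disjoint and each has weight greater than $1/4$. For $i\in I$ and $j\in J$, the function $f_i-f_j$ is positive at $a$ and negative at $b$. It is therefore strictly decreasing, and its zero $x_{ij}$ lies in $(a,b)$.

We pair $I$ with $J$ as follows. Cut $[0,1)$ into consecutive half-open pieces of lengths $w_i/w(I)$, $i\in I$, in any order, and let $i(t)$ be the index whose piece contains $t$. Define $j(t)$ from $J$ in the same way. Merging the two sorted lists of cut points gives at most $n$ pieces on which the pair $(i(t),j(t))$ is constant. Let $c$ be a weighted median of the corresponding numbers $x_{i(t)j(t)}$, with the lengths of the pieces as weights. This takes $O(n)$ time, and $c\in(a,b)$.

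The set $T=\{t: x_{i(t)j(t)}\le c\}$ has length at least $1/2$. For $i\in I$ and $j\in J$, the condition $x_{ij}\le c$ is equivalent to $f_i(c)\le f_j(c)$. Hence for $s,t\in T$,
$$f_{i(s)}(c)+f_{i(t)}(c)\le f_{j(s)}(c)+f_{j(t)}(c),$$
and so $f_{i(s)}(c)\le f_{j(t)}(c)$ or $f_{i(t)}(c)\le f_{j(s)}(c)$. In other words, the set
$$S=\{(s,t)\in[0,1)^2: x_{i(s)j(t)}\le c\}$$
and its reflection in the diagonal together cover $T\times T$. Thus $S$ has area at least $1/8$. Each pair $(i,j)\in I\times J$ with $x_{ij}\le c$ contributes to $S$ a rectangle of area $w_iw_j/(w(I)w(J))$, so
$$\Phi((a,c])\ \ge\ w(I)\,w(J)\operatorname{area}(S)\ >\ \frac14\cdot\frac14\cdot\frac18=\frac1{128}.$$
The same argument, starting from $\{t: x_{i(t)j(t)}\ge c\}$, gives the bound for $[c,b)$. ∎

### 3.3 The bisection

*Proof of Lemma 2.* Start with $a=-\infty$, $b=+\infty$ and $c=0$.

**Step 1.** If $(-\infty,c)$ is balanced, set $a=c$. Otherwise set $b=c$.

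**Step 2.** If $(a,b)$ is balanced, return its finite endpoints.

**Step 3.** Choose $c\in(a,b)$ by Lemma 4 and go to Step 1.

After every execution of Step 1 we have $a<b$, and at least one of them is finite. If $a$ is finite, then $(-\infty,a)$ is balanced by construction. If $b$ is finite, then $(b,+\infty)$ is balanced by Lemma 3. The output is therefore correct.

Each execution of Step 3 is followed by the removal of $(a,c]$ or $[c,b)$ from the middle interval. The removed sets are disjoint, and each has $\Phi>1/128$. Since $\Phi(\mathbf R)\le1/2$, Step 3 is executed at most 63 times. So there are at most 64 rounds, each taking $O(n)$ time. ∎

## References

[1] P. K. Agarwal, M. Sharir, and S. Toledo. An efficient multidimensional searching technique and its applications, Technical Report CS-1993-20, Duke University, 1993.

[2] R. Agarwala and D. Fernández-Baca. Weighted search in the plane, *Information Processing Letters* 54 (1995), 97–100. Also DIMACS Technical Report 94-47.

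[3] R. Agarwala and D. Fernández-Baca. Weighted multidimensional search and its application to convex optimization, *SIAM J. Comput.* 25 (1996), 83–99.

[4] M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest, and R. E. Tarjan. Time bounds for selection, *J. Comput. System Sci.* 7 (1973), 448–461.

[5] T. H. Cormen, C. E. Leiserson, R. L. Rivest, and C. Stein. *Introduction to Algorithms*, 3rd edition, MIT Press, 2009.

[6] M. E. Dyer. Linear time algorithms for two- and three-variable linear programs, *SIAM J. Comput.* 13 (1984), 31–45.

[7] C.-Y. Lo, J. Matoušek, and W. Steiger. Algorithms for ham-sandwich cuts, *Discrete Comput. Geom.* 11 (1994), 433–452.

[8] J. Matoušek. Construction of ε-nets, *Discrete Comput. Geom.* 5 (1990), 427–448.

[9] N. Megiddo. Linear-time algorithms for linear programming in $\mathbf R^3$ and related problems, *SIAM J. Comput.* 12 (1983), 759–776.

[10] N. Megiddo. Linear programming in linear time when the dimension is fixed, *J. Assoc. Comput. Mach.* 31 (1984), 114–127.

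[11] N. Megiddo. Partitioning with two lines in the plane, *J. Algorithms* 6 (1985), 430–433.
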